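# A Quadratic Margin Separates Easy from Hard Nearest Assignment Queries in Bounded-Degree Integer Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two queries over a discrete graphical model and a target $q$: find the assignment whose weight is closest to $q$, and find the heaviest assignment whose weight is at most $q$. The second is the constrained most probable explanation problem with two identical models. We assume bounded degree, bounded domains and integer log-potentials, and that changing one variable changes the weight by at most $\Delta$. We also assume that two assignments are known whose weights lie a given margin below and above $q$. We show that the margin needed for tractability is $\Theta(\Delta^2)$. At margin $\Delta^2-3\Delta+1$, both queries are NP-hard for every fixed $\Delta\ge3$, already on models of degree 15. At a large enough constant times $\Delta^2$, both reduce in polynomial time to a congruence on $O(\Delta)$ variables, whatever the treewidth. They can then be solved exactly in time $2^{O(\Delta)}$ times a polynomial, or $2^{O(\sqrt\Delta)}$ times a polynomial on planar graphs. Both exponents have optimal order under the Exponential Time Hypothesis.

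## 1 Introduction

The *constrained most probable explanation* (CMPE) problem asks for an assignment of maximum weight in one graphical model among those whose weight in a second model is at most $q$. We study the case in which the two models coincide, which we call *subset-sum CMPE*. We also study the *nearest assignment problem* (NAP), which asks for the weight closest to $q$.

Rouhani, Rahman and Gogate [13, 14] solve these problems by conditioning. Their algorithm in [14] enumerates the assignments to a $k$-separator, a vertex set whose removal leaves components of at most $k$ vertices, and solves a multiple choice knapsack problem for each. This gives an approximation scheme when $k$ and the separator size are bounded. Later work has developed upper bounds by relaxation [12, 16] and learned solvers [1].

The experiments in [14] suggest that separators are not the only source of tractability. Most subset-sum instances were easy, and hard ones appeared when the parameters were made large and $q$ was moved toward the maximum. We ask whether the distance from $q$ to the extremes can replace the separator assumption in the worst case, and how large that distance must be.

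We answer this for integer models with bounded degree and bounded domains. Let $\Delta$ bound the change in weight caused by one variable. A *bracket of margin $M$* is a pair of assignments with weights at most $q-M$ and at least $q+M$. Given a bracket, the following hold.

- **Small margins are hard (Theorem 1).** For every fixed $\Delta\ge3$, both problems are NP-hard at margin $\Delta^2-3\Delta+1$ on binary models of degree at most 15. For fixed $0<\varepsilon<1$ and large $\Delta$, even error below $(1-\varepsilon)\Delta-3$ is NP-hard for subset-sum CMPE at margin $\varepsilon\Delta^2$. A trivial walk achieves error below $\Delta$. With smaller constants, hardness also holds for planar pairwise models of degree three.
- **Large margins make separators unnecessary (Theorem 3).** At a large enough constant times $\Delta^2$, whether an integer is a weight depends only on its residue modulo some $g\le\Delta$. The weight modulo $g$ depends on only $O(\Delta)$ variables. We can find $g$ and these variables in polynomial time.
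- **The remaining search cannot be shortened (Theorem 2).** The resulting exponents, $O(\Delta)$ in general and $O(\sqrt\Delta)$ on planar graphs, are optimal under the Exponential Time Hypothesis (ETH). This holds even when the margin is any fixed power of $\Delta$.

The closest earlier results concern dense subset sum, which corresponds to a binary model with no edges. Galil and Margalit [7] and Bringmann and Wellnitz [2, Theorem 4.3] show that, for dense inputs, a target far from the extremes is a subset sum exactly when it is one modulo a suitable integer. Chen et al. [3] study the multidimensional version. We borrow the outline of the argument in [2], which combines a greedy step, a residue correction and an arithmetic progression. Eisenbrand, Rohwedder and Węgrzycki [6] give fixed-parameter algorithms for hitting an exact linear weight with a matroid basis.

In all of these settings the weight is linear. In a graphical model, changing one variable alters the effects of its neighbors, so correcting a residue can destroy the progression. Indeed, with small integer weights subset sum is polynomial for every target, whereas our problems remain NP-hard near the extremes. We handle the interactions by building progressions and residue covers that survive the changes a correction makes.

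## 2 Preliminaries and Notation

A graphical model $\mathcal M=\langle\mathbf X,\mathbf f,G\rangle$ consists of variables $\mathbf X$, log-potentials $\mathbf f$ given as tables, and a primal graph $G$ joining variables that occur in a common potential. We identify variables with vertices. The *weight* of an assignment is $F(\mathbf x)=\sum_{f\in\mathbf f}f(\mathbf x)$. A number is *attained* if it is the weight of some assignment.

The model is *integral* if all table entries are integers. It has *sensitivity at most $\Delta$* if $|F(\mathbf x)-F(\mathbf x')|\le\Delta$ whenever $\mathbf x$ and $\mathbf x'$ differ in one variable.

Unless stated otherwise, models are integral and an integer bound $\Delta\ge1$ on the sensitivity is given. Domains have size at most $d$, and every closed neighborhood $N[v]$ has at most $b$ vertices, where $b\ge2$. Thus the degree is at most $b-1$. We treat $b$ and $d$ as constants and write $\mathrm{poly}$ for a polynomial in the input size. NP-hardness of a search problem refers to polynomial-time Turing reductions.

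Our two problems are

$$\text{subset-sum CMPE:}\quad \max_{\mathbf x}F(\mathbf x)\ \text{ s.t. }F(\mathbf x)\le q,\qquad\qquad \text{NAP:}\quad\min_{\mathbf x}|q-F(\mathbf x)|.$$

Following [14], the *error* of a feasible CMPE solution is $q-F(\mathbf x)$. For NAP the error is $|q-F(\mathbf x)|$.

### 2.1 Brackets and Walks

**Definition 2.1.** A *bracket of margin $M>0$* for $q$ is a pair $(\mathbf x^-,\mathbf x^+)$ with $F(\mathbf x^-)\le q-M$ and $F(\mathbf x^+)\ge q+M$.

The two assignments need not be optimal, so any heuristic may supply them.

**Proposition 1.** *Given $\mathbf x,\mathbf y$ and $t$ with $F(\mathbf x)\le t<F(\mathbf y)$, we can find in polynomial time an assignment $\mathbf z$ with $t-\Delta<F(\mathbf z)\le t$. It agrees with $\mathbf x$ and $\mathbf y$ wherever they agree with each other.*

*Proof.* Change $\mathbf x$ into $\mathbf y$ one variable at a time, and take the last assignment of weight at most $t$. The next one has weight above $t$, and the two weights differ by at most $\Delta$. ∎

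Any bracket therefore gives CMPE error below $\Delta$. Taking the better of the two consecutive assignments gives NAP error at most $\Delta/2$. Neither bound needs integrality.

## 3 Lower Bounds

We reduce from maximum independent set on graphs of degree at most three. This problem is NP-hard even on planar graphs [8]. Under ETH, it cannot be solved on $\nu$-vertex graphs in time $2^{o(\nu)}$, or on planar ones in time $2^{o(\sqrt\nu)}$.

The last two statements follow from the standard bounds $2^{o(|V|+|E|)}$ for general graphs and $2^{o(\sqrt{|V|})}$ for planar graphs [5, Chapter 14]. To reduce the degree, replace a vertex by a path on three vertices and divide its edges between the two ends. This raises the independence number by one, can be done preserving planarity, and is needed $O(|E|)$ times.

### 3.1 Hard Models with Small Sensitivity

Let $\Gamma$ be a graph of degree at most three with independence number $\alpha$. We write $[\cdot]$ for an indicator.

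**Encoding 3.1.** Use one bit $y_v$ per vertex, and set

$$H(\mathbf y)=\sum_v y_v-\sum_{uv\in E(\Gamma)}y_uy_v .$$

**Encoding 3.2.** Use four bits per vertex $v$, and let $c_v$ be their sum. Give the edges $e$ at $v$ distinct labels $j(v,e)\in\{1,2,3\}$, and set

$$H(\mathbf y)=\sum_v[c_v\ge4]-\sum_{e=uv\in E(\Gamma)}[c_u\ge j(u,e)]\,[c_v\ge j(v,e)].$$

**Lemma 1.** *In both encodings $H(\mathbf 0)=0$, the maximum of $H$ is $\alpha$, and each of $0,\dots,\alpha$ is attained. Encoding 3.1 is pairwise, has primal graph $\Gamma$, and has sensitivity at most 2. Encoding 3.2 has degree at most 15 and sensitivity at most 1.*

*Proof.* Let $U$ be the set of vertices with $y_v=1$, respectively $c_v=4$, and let $e(U)$ count the edges inside $U$. Then $H\le|U|-e(U)\le\alpha$, because deleting one endpoint of each such edge leaves an independent set. Conversely, setting exactly the bits of an independent set $I$ to one gives weight $|I|$.

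In Encoding 3.1, turning a bit on changes $H$ by an amount in $\{1,0,-1,-2\}$. In Encoding 3.2, flipping a bit of $v$ changes exactly one of the four indicators $[c_v\ge j]$, and each indicator occurs in at most one term. A bit shares potentials with at most $3+3\cdot4$ other bits. ∎

### 3.2 Hardness at Quadratic Margin

**Theorem 1.** *Fix integers $s\ge3$ and $1\le m\le s-2$. Consider either of the following families of integral binary models:*

1. *planar pairwise models of degree at most 3 and sensitivity at most $2s$;*
2. *models of degree at most 15 and sensitivity at most $s$.*

*The input is such a model, an integer $q$ that is promised to be attained, and a bracket of margin $(m-1)s+1$. Each of the following tasks is NP-hard:*

- *(a) finding a feasible subset-sum CMPE solution with error less than $s-m-1$;*
- *(b) finding an assignment with NAP error less than $\lfloor(s-m)/2\rfloor$.*

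*Proof.* Let $t=s-m-1$ for task (a) and $t=\lfloor(s-m)/2\rfloor$ for task (b). In both cases $1\le t\le s-m-1$. For the first family, let $H$ be Encoding 3.1 of a planar graph. For the second, let $H$ be Encoding 3.2. Suppose we know $\mathbf y^0$ with $H(\mathbf y^0)=a\ge0$. We show that an algorithm for the task improves on $\mathbf y^0$ whenever $a<\alpha$.

Take $t$ disjoint copies $\mathbf y^1,\dots,\mathbf y^t$ of the variables of $H$, and $2s$ isolated bits $z_1,\dots,z_{2s}$. Define

$$h=\sum_{r=1}^t\bigl(H(\mathbf y^r)-a\bigr),\qquad j=\sum_{r=1}^{2s}z_r,\qquad F=sh-(s-1)j,\qquad q=t-m(s-1).$$

By Lemma 1 this model belongs to the required family.

Set every copy to $\mathbf y^0$. With $j=0$ the weight is $0$, which exceeds $q$ by $m(s-1)-t\ge(m-1)s+1$. With $j=2m$ the weight is below $q$ by $m(s-1)+t$. This gives the bracket.

If $a<\alpha$, every copy can be given weight $a+1$. Then $h=t$, and choosing $j=t+m\le s-1$ gives $F=q$. So the promise holds.

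Now take any assignment with $h\le0$, and put $i=h-j+m$. Then

$$F-q=(s-1)i+h-t.$$

If $i\le0$, then $F-q\le-t$. If $i\ge1$, then $h=i+j-m\ge1-m$, and so $F-q\ge s-m-t$. This last quantity is positive in task (a) and at least $t$ in task (b). Hence no assignment with $h\le0$ is an acceptable output. An acceptable output has $h>0$, so one of its copies has $H(\mathbf y^r)>a$.

Start from $\mathbf y^0=\mathbf 0$ and repeat, stopping each call at the algorithm's polynomial time bound. There are at most $\alpha$ improvements, and the first call that gives none shows that $a=\alpha$. ∎

Taking $m=s-2$ shows that exact solution is NP-hard at margin $s^2-3s+1$. This is the Frobenius number of $s-1$ and $s$, and the reduction uses that classical gap. The margin equals $\Delta^2-3\Delta+1$ in the second family. In the planar family it equals $\Delta^2/4-3\Delta/2+1$ for even $\Delta\ge6$.

Smaller values of $m$ show that the walk of Proposition 1 is nearly optimal.

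**Corollary 1.** *The following hold for binary models of degree at most 15, even when $q$ is promised to be attained.*

1. *Fix $0<\varepsilon<1$ and a sufficiently large $\Delta$. Given a bracket of margin $\varepsilon\Delta^2$, it is NP-hard to achieve CMPE error below $(1-\varepsilon)\Delta-3$, or NAP error below half of that.*
2. *Fix $M>0$ and $0<\delta<1$, and allow rational log-potentials with sensitivity at most 1. Given a bracket of margin $M$, it is NP-hard to achieve CMPE error at most $1-\delta$, or NAP error at most $(1-\delta)/2$.*

*Proof.* Note that $\lfloor(s-m)/2\rfloor\ge(s-m-1)/2$. For the first part, take $s=\Delta$ and $m=\lceil\varepsilon\Delta\rceil+1$. For the second, take $m\ge M+1$ and $s>(m+2)/\delta$, and divide the potentials and $q$ by $s$. ∎

The second part explains why our algorithm assumes integrality. Without it, no margin that depends only on the sensitivity is enough.

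The assumption of identical models is also needed. If the objective is $H$ and the constraint involves only fresh isolated bits, then CMPE computes $\alpha$, however large the margin of the constraint.

### 3.3 Running Time at Large Margin

**Theorem 2.** *Assume ETH and fix an integer $c\ge1$. Consider integral binary pairwise models of degree at most 3, given with a bracket of margin $\Delta^c$. Neither NAP nor subset-sum CMPE can be solved exactly in time $2^{o(\Delta)}\,\mathrm{poly}$. On planar graphs, neither can be solved exactly in time $2^{o(\sqrt\Delta)}\,\mathrm{poly}$.*

*Proof.* Let $\Gamma$ have $\nu\ge1$ vertices, and suppose we must decide whether $\alpha\ge\kappa$, where $0\le\kappa\le\nu$. Let $H$ be Encoding 3.1, and set $\Delta=3\nu$ and $B=\Delta^c+1$. Add $2B$ isolated bits, and put

$$F=H(\mathbf y)+\Delta\sum_{r=1}^{2B}z_r,\qquad q=\kappa+\Delta B.$$

The model has sensitivity at most $\Delta$ and size polynomial in $\nu$. It is planar if $\Gamma$ is. With $\mathbf y=\mathbf 0$, setting all the new bits to zero or all to one gives a bracket of margin $\Delta(B-1)\ge\Delta^c$.

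Since $-3\nu/2\le H\le\nu$, we have $|H-\kappa|<\Delta$. So $F$ attains $q$ exactly when $H$ attains $\kappa$, that is, when $\alpha\ge\kappa$. An exact solution to either problem decides this, and $\Delta=O(\nu)$. ∎

## 4 A Matching Algorithm

Set $C=200b^3$. This section proves the following theorem.

**Theorem 3.** *Let $\mathcal M$ be an integral model with sensitivity at most $\Delta$, degree at most $b-1$ and domain sizes at most $d$, where $b\ge2$ and $d$ are fixed. In polynomial time we can compute an integer $1\le g\le\Delta$ and a set $K$ of at most $7b^3\Delta$ variables with the following properties.*

1. *$F(\mathbf x)\bmod g$ depends only on the variables in $K$.*
2. *An integer $q$ that has a bracket of margin $C\Delta^2$ is attained if and only if $F(\mathbf y)\equiv q\pmod g$ for some $\mathbf y$. Given the bracket and such a $\mathbf y$, we can find an assignment of weight $q$ in polynomial time.*

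In particular, the attained weights in $[\min F+C\Delta^2,\ \max F-C\Delta^2]$ are periodic with period $g$. We first find some period $p\le\Delta$. We then pass to a divisor $g$ of $p$ for which few variables matter.

### 4.1 Switches

**Definition 4.1.** A *switch* at $v$ is a pair of assignments to $N[v]$, called *off* and *on*, that differ only at $v$ and such that passing from off to on increases $F$. The increase is its *gain*, and $N[v]$ is its *zone*. A *bank* is a family of switches with pairwise disjoint zones.

Every potential containing $v$ has its scope inside $N[v]$. The gain is therefore an integer in $\{1,\dots,\Delta\}$ that does not depend on the variables outside the zone. The switches of a bank can be operated independently, and their gains add.

Let $R$ be the set of vertices that have a switch. Let $R_h$ be the set of vertices that have a switch whose gain is not divisible by $h$. Changing variables one at a time shows that $F$ depends only on $R$, and that $F\bmod h$ depends only on $R_h$. Also, $R_1=\emptyset$, and $R_h\subseteq R_{h'}$ whenever $h\mid h'$. All switches can be listed in polynomial time.

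The zones of $t$ switches contain at most $bt$ vertices, each of which lies in at most $b$ closed neighborhoods. Hence

$$\text{at most } b^2t \text{ vertices } u \text{ have } N[u] \text{ meeting one of these zones.}\tag{1}$$

We will twice use the fact that any $h$ integers contain a nonempty subfamily whose sum is divisible by $h$. Such a subfamily is found by comparing prefix sums modulo $h$.

**Lemma 2.** *Given $\mathbf x,\mathbf y$ and $h\ge1$, we can find in polynomial time an assignment $\mathbf z$ with $F(\mathbf z)\equiv F(\mathbf y)\pmod h$ that differs from $\mathbf x$ in fewer than $bh$ variables.*

*Proof.* Start with $\mathbf z=\mathbf y$. If $\mathbf z$ differs from $\mathbf x$ in at least $bh$ variables, greedily choose $h$ pairwise nonadjacent ones among them. The changes in weight from resetting these variables to their values in $\mathbf x$ add, because no potential contains two of them. Some nonempty subset therefore has total change divisible by $h$. Reset that subset and repeat. Each round reduces the distance to $\mathbf x$. ∎

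### 4.2 Finding a Period

A correction modulo $p$ disturbs fewer than $bp$ switches of a bank. We therefore need a progression of difference $p$ that survives the loss of any $bp$ switches. Progressions in subset sums have a long history [2, 4, 15], and pairing nearby numbers and appending zero-sum groups are familiar ways to build them. The version below keeps the same difference and starting point after every such loss.

**Lemma 3.** *Let $W\ge1$ be a power of 4, let $N=95bW$, and let $a_1,\dots,a_N\in\{1,\dots,W\}$. In time polynomial in $N$ we can compute an integer $1\le p\le\max_ia_i$ and a vector $\sigma\in\{0,1\}^N$ with the following property. For every $Z\subseteq\{1,\dots,N\}$ with $|Z|\le bp$ and every $j\in\{0,\dots,4bW\}$, some $\sigma'\in\{0,1\}^N$ agrees with $\sigma$ on $Z$ and satisfies*

$$\sum_ia_i\sigma'_i=\sum_ia_i\sigma_i+jp.$$

*Proof.* We use induction on $W$. Put $m=5bW$, so that $N=19m$, and sort the numbers in nondecreasing order.

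Suppose some value $p$ occurs at least $m$ times. Take $\sigma=\mathbf 0$. At least $m-bp\ge4bW$ copies of $p$ lie outside $Z$, which proves the claim. This case includes $W=1$.

Otherwise $W\ge4$ and $a_{i+m}>a_i$ for all $i\le N-m$. Form the $9m$ disjoint pairs

$$(i,i+m),\qquad i=2um+r,\quad 0\le u\le8,\quad1\le r\le m.$$

For each $r$, the nine differences $a_{i+m}-a_i$ sum to less than $W$. So fewer than $4m$ of the $9m$ differences exceed $W/4$. Since $5m\ge N/4$, we can select $N/4=95b(W/4)$ pairs whose differences lie in $\{1,\dots,W/4\}$.

Apply the induction hypothesis to these differences. It returns an integer $p\le\min(W/4,\ a_{18m})$ and one bit per selected pair. Encode the bit 0 by $(\sigma_i,\sigma_{i+m})=(1,0)$ and the bit 1 by $(0,1)$. Set all other coordinates of $\sigma$ to zero.

A set $Z$ of size at most $bp$ meets at most $bp$ pairs. By induction, changing only selected pairs disjoint from $Z$ realizes the increments $jp$ for all $0\le j\le bW$.

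To extend this range, use the last $m$ indices, whose values lie in $[p,W]$. At least $m-bp$ of them are outside $Z$. From these, repeatedly remove a nonempty group of at most $p$ indices whose values sum to a multiple of $p$, until fewer than $p$ indices remain. If a group has sum $ep$, then $e\le W$, and $e$ is at least the size of the group.

Suppose the multipliers $0,\dots,J$ are realized, where $J\ge bW$. Allowing one more group to be turned on realizes $0,\dots,J+e$, since $e\le J$. Together the groups contain at least $m-bp-p\ge3bW$ indices. The final range therefore includes $0,\dots,4bW$. ∎

**Proposition 2.** *Suppose $|R|\ge2C\Delta$. In polynomial time we can compute an integer $1\le p\le\Delta$ with the following property. Given an integer $q$, a bracket of margin $C\Delta^2$, and $\mathbf y$ with $F(\mathbf y)\equiv q\pmod p$, we can find an assignment of weight $q$ in polynomial time.*

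*Proof.* Let $W$ be the least power of 4 with $W\ge\Delta$, and let $N=95bW<380b\Delta$. Since $|R|>b^2N$, (1) lets us choose a bank of $N$ switches greedily. Apply Lemma 3 to their gains to obtain $p\le\Delta$ and $\sigma$.

Overwrite the zones in both $\mathbf x^-$ and $\mathbf x^+$ so that the bank is in state $\sigma$. This changes each weight by at most $bN\Delta<380b^2\Delta^2$. As $C\ge400b^2$, the new pair is a bracket of margin $20b^2\Delta^2$.

Apply Proposition 1 to this pair with $t=q-bp\Delta$. We obtain $\mathbf x$, with the bank still in state $\sigma$, such that

$$q-bp\Delta-\Delta<F(\mathbf x)\le q-bp\Delta.$$

Lemma 2 gives $\mathbf z$ with $F(\mathbf z)\equiv q\pmod p$ that differs from $\mathbf x$ in fewer than $bp$ variables. Then $|F(\mathbf z)-F(\mathbf x)|\le bp\Delta$. Hence $q-F(\mathbf z)=jp$ for an integer $j$ with

$$0\le j\le(2b+1)\Delta\le4bW.$$

Let $Z$ be the set of switches whose zones contain a changed variable. The zones are disjoint, so $|Z|\le bp$. By Lemma 3, operating only switches outside $Z$ can add exactly $jp$ to the weight of $\mathbf z$. The subset-sum dynamic program finds such a setting in time polynomial in $\Delta$, and $\Delta\le|R|$. ∎

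### 4.3 Reducing the Number of Variables

The weight modulo $p$ may still depend on many variables. We show that in this case enough switches are available to pass to a smaller modulus. The next lemma is standard in additive number theory, and we include its short proof.

**Lemma 4.** *Let $u\ge1$. Suppose that for every divisor $h>1$ of $u$, a list of integers has at least $h-1$ terms not divisible by $h$. Then its subset sums cover $\mathbb Z_u$.*

*Proof.* We use induction on $u$, the case $u=1$ being trivial. Start with $A=\{0\}\subseteq\mathbb Z_u$. While an unused term $e$ has $A+e\ne A$, use it and replace $A$ by $A\cup(A+e)$. Each step enlarges $A$.

At the end, all unused terms lie in the stabilizer of $A$, which is $h\mathbb Z_u$ for some $h\mid u$. Thus $A$ is the set of all subset sums. If $h=u$, every term that is nonzero modulo $u$ was used, so $|A|\ge u$. If $h<u$, then $A$ maps onto $\mathbb Z_h$ by induction. Since $A$ is a union of cosets of $h\mathbb Z_u$, it equals $\mathbb Z_u$. ∎

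**Proposition 3.** *Given $p\ge1$, we can compute a divisor $g$ of $p$ with $|R_g|\le7b^3p$ and the following property. Given an integer $q$ and $\mathbf y$ with $F(\mathbf y)\equiv q\pmod g$, we can find $\mathbf y'$ with $F(\mathbf y')\equiv q\pmod p$. Both computations take time polynomial in $p$ and the input size.*

*Proof.* Start with $g=1$. At each stage let $u=p/g$, and let $\ell_1<\dots<\ell_w$ be the primes dividing $u$. A switch is *eligible for $i$* if its vertex is outside $R_g$ and its gain is not divisible by $g\ell_i$. Every vertex of $R_{g\ell_i}\setminus R_g$ has such a switch.

Try to build one bank greedily by adding, for $i=1,\dots,w$ in turn,

$$\lfloor u/2^{i-1}\rfloor+bg$$

new switches eligible for $i$. The total number requested is at most $T=2u+bg\log_2u$. If the attempt succeeds, stop. If it fails at $i$, then (1) gives

$$|R_{g\ell_i}\setminus R_g|\le b^2T.$$

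In that case discard the bank, replace $g$ by $g\ell_i$, and begin a new stage. The process ends, because the empty bank succeeds when $u=1$.

*Size of $R_g$.* The values of $u$ at failed stages lie in $[2,p]$, and each is at most half the previous one. Summing over these stages gives $\sum2u\le4p$. Using $g=p/u$ and $\log_2u\le2\sqrt u$, we also have

$$\sum g\log_2u\le2p\sum u^{-1/2}\le2p\sum_{i\ge1}2^{-i/2}<5p.$$

Since $R_1=\emptyset$, the final $g$ satisfies $|R_g|\le b^2(4+5b)p\le7b^3p$.

*Lifting a congruence.* Let $\mathbf x$ be any assignment in which all switches of the final bank are off. Lemma 2 gives $\mathbf z$ with $F(\mathbf z)\equiv q\pmod g$ that disturbs fewer than $bg$ zones. For each $i$, at least $\lfloor u/2^{i-1}\rfloor$ switches eligible for $i$ are undisturbed and still off. The vertices of the bank lie outside $R_g$, so every gain has the form $ge$ for an integer $e$.

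Let $h>1$ divide $u$, and let $\ell_i$ be its smallest prime factor. Then $h\ell_1\cdots\ell_{i-1}$ divides $u$, so $h\le\lfloor u/2^{i-1}\rfloor$. A switch eligible for $i$ has $\ell_i\nmid e$, and hence $h\nmid e$.

The numbers $e$ of the undisturbed switches thus satisfy the hypothesis of Lemma 4. Some subset of them sums to $(q-F(\mathbf z))/g$ modulo $u$, and dynamic programming finds one. Turning on those switches gives $\mathbf y'$. ∎

*Proof of Theorem 3.* We have $\max F-\min F\le|R|\Delta$. If $|R|<2C\Delta$, no target has a bracket of margin $C\Delta^2$, and we return $g=1$ and $K=\emptyset$.

Otherwise compute $p$ by Proposition 2, compute $g$ by Proposition 3, and let $K=R_g$. The size bound and the first property follow. For the second property, the congruence is clearly necessary. Conversely, Proposition 3 lifts a solution modulo $g$ to one modulo $p$, and Proposition 2 turns that into an assignment of weight $q$. ∎

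### 4.4 Computational Complexity of BRACKET-SOLVE

Algorithm 1 puts these steps together.

---

**Algorithm 1** BRACKET-SOLVE$(\mathcal M,\Delta,q,\mathbf x^-,\mathbf x^+)$

**Input:** A model as in Theorem 3, a rational target $q$, and a bracket of margin $(C+1)\Delta^2$
**Output:** Optimal solutions to subset-sum CMPE and NAP

1. Compute $g$ and $K$ by Theorem 3.
2. Fix the variables outside $K$ arbitrarily. Find every residue of $F$ modulo $g$ that occurs, with one assignment for each.
3. For each integer $t\in[q-\Delta,q+\Delta]$ whose residue was found, construct an assignment of weight $t$ by Theorem 3.
4. Return the best of these assignments for each problem.

---

**Corollary 2.** *On its stated inputs, Algorithm 1 solves both problems exactly in time $d^{\,7b^3\Delta}\,\mathrm{poly}$. If $G$ is planar, it can be implemented in time $2^{O(\sqrt\Delta)}\,\mathrm{poly}$.*

*Proof.* By Proposition 1, the optimal weights lie in $[q-\Delta,q+\Delta]$. For every integer in this interval, the given pair is a bracket of margin $C\Delta^2$. So Step 3 finds exactly the attained weights in the interval.

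Only Step 2 can take superpolynomial time, and enumerating the assignments to $K$ gives the first bound.

If $G$ is planar, recursive use of the planar separator theorem [11] gives a tree decomposition of the induced graph $G[K]$ of width $O(\sqrt\Delta)$. Assign each conditioned potential to one bag containing its scope. For each bag and each assignment to it, store the residues reachable by the potentials in the subtree, with witnesses. Combining two sets of residues takes $O(g^2)$ operations. This gives the second bound. ∎

Step 2 can also use the conditioning method of [14]. Given a $k$-separator $S$ of $G[K]$, enumerate the assignments to $S$ and combine the residue sets of the components. This takes time $d^{|S|+k}\,\mathrm{poly}$. A separator is thus needed only for a subgraph on $O(\Delta)$ vertices.

## 5 Two Extensions

### 5.1 Targets That Need No Supplied Bracket

The easy targets in [14] were drawn from the weights of uniformly random assignments. For such targets we can usually compute a bracket ourselves, by the familiar method of beating a random assignment on bounded-occurrence instances (cf. [9]).

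Let $\omega_v$ be the largest gain of a switch at $v$, or zero if there is none. Let $\Omega=\sum_v\omega_v$, so that $\Omega\ge\max F-\min F$. Let $\mu$ be the mean weight under the uniform distribution, and put $\gamma=1/(bd^b)$.

**Corollary 3.** *For models as in Theorem 3, Corollary 2 holds without a supplied bracket whenever*

$$|q-\mu|\le\gamma\Omega-(C+1)\Delta^2.$$

*If $\gamma\Omega\ge2(C+1)\Delta^2$, the weight $q$ of a uniformly random assignment satisfies this condition with probability at least $1-4\Delta/(\gamma^2\Omega)$.*

*Proof.* A greedy $b$-coloring gives an independent set $I$ with $\sum_{v\in I}\omega_v\ge\Omega/b$. Draw a uniform assignment, and then move each $v\in I$ to its best value. The improvements are nonnegative and they add.

With probability at least $d^{-b}$, the zone of $v$ is in the off state of a switch of gain $\omega_v$. The expected final weight is therefore at least $\mu+\gamma\Omega$. This weight is a sum of functions of boundedly many of the random values. So the method of conditional expectations finds, in polynomial time, $\mathbf x^+$ with $F(\mathbf x^+)\ge\mu+\gamma\Omega$. The same argument applied to $-F$ gives $\mathbf x^-$.

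The Efron–Stein inequality [10] gives $\operatorname{Var}F\le\sum_v\omega_v^2\le\Delta\Omega$. The probability bound follows from Chebyshev's inequality at distance $\gamma\Omega/2$. ∎

### 5.2 Pairwise Models of Arbitrary Degree

For pairwise models, bounded sensitivity already bounds the degree.

**Corollary 4.** *Fix $d\ge2$ and $\Delta$. On integral pairwise models with sensitivity at most $\Delta$ and an arbitrary primal graph, both problems can be solved exactly in polynomial time given a bracket of margin $1601\,d^3\Delta^5$.*

*Proof.* Merge potentials with the same scope. Fix a variable $v$ and a value $a\ne1$. Changing $v$ from $1$ to $a$ changes the weight by a constant plus

$$\sum_u\bigl(f_{vu}(a,x_u)-f_{vu}(1,x_u)\bigr).$$

The total lies in $[-\Delta,\Delta]$, and the summands are integer functions of distinct variables. Hence at most $2\Delta$ summands are nonconstant.

If the summand of $u$ is constant for every $a$, then $f_{vu}$ is a sum of two integral unary potentials, and the edge can be removed. After these removals, the degree is at most $2\Delta(d-1)$. Apply Corollary 2 with $b=2d\Delta$. ∎

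## 6 Conclusion and Future Work

For integral models with bounded degree and bounded domains, a bracket of margin of order $\Delta^2$ can replace the separator assumption in NAP and subset-sum CMPE. The order of this margin is optimal unless P = NP. The exponents of the resulting algorithms have optimal order under ETH, both in general and on planar graphs.

These results agree qualitatively with the observation in [14] that hardness comes from large parameters and from targets near the maximum. Our constants are far too large to predict behavior on those benchmarks, and we report no experiments.

Several questions remain open. We have not determined the constant in the threshold or its dependence on the degree. For pairwise models of arbitrary degree, our bounds leave a gap between $\Delta^2$ and $\Delta^5$. It would also be useful to know whether the set $K$ is small enough on practical models to guide conditioning.

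## 7 Broader Impact

This work is theoretical. Its guarantees concern the integer model given as input. Rounding a learned model can change the answer to a query, and Corollary 1 shows that the guarantees do not extend to arbitrary real-valued potentials unless P = NP.
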